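# Polyhedral absolute norms versus symmetric norms: complexity of proximity and applications in robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of a symmetric norm over a polytope in $\mathbb R^n_+$ given as the projection of a linear program (LP) of polynomial size. To every symmetric norm we assign an explicit exponent $\gamma$, determined by the tight upper bounds of the CVaR norms on its unit ball. For each $\varepsilon>0$, one randomized polynomial-time algorithm attains the factor $O(n^{\gamma+\varepsilon})$ for all symmetric norms at once. Under the randomized Exponential Time Hypothesis, the factor $n^{\gamma-\varepsilon}$ is unattainable for every efficiently computable family of symmetric norms. For the $\ell_p$-norm the exponent is $(p-1)/p^2$, which is also the exponent of its proximity to the best CVaR norm. For the largest-$k$ norm it is a piecewise linear function of $\log_n k$, equal to $3/10$ at $k=\sqrt n$. Under the same assumptions, we obtain the optimal exponents for estimating the proximity of an LP-representable absolute norm to a symmetric norm, and for a class of two-stage robust LPs with permutation-invariant uncertainty in the right-hand side.

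**Keywords** Symmetric norm · CVaR norm · Norm maximization · Linear programming (LP) · Two-stage robust optimization · Hardness of approximation

**Mathematics Subject Classification** 52B55 · 68Q17 · 68W25 · 90C05 · 90C17

## 1 Introduction

Norms in optimization models are often replaced by norms that an LP can represent. If $\|\cdot\|'$ replaces $\|\cdot\|$, the loss is governed by the tight constants in

$$L\le \|x\|'/\|x\|\le U,\qquad x\in\mathbb R^n\setminus\{0\}.\tag{1}$$

Gotoh and Uryasev [13] use $U/L$ as a measure of proximity. They evaluate it against the $\ell_p$-norm for the CVaR norm (the D-norm of [4]), the deltoidal norm and their duals. The best CVaR norm has proximity of order $n^{(p-1)/p^2}$. Their derivations solve convex maximization problems by hand, and they call for further LP-representable families. This raises the problem of estimating proximity from an LP description.

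A norm is *absolute* if it is invariant under sign changes of coordinates, and *symmetric* if it is also invariant under permutations. When $\|\cdot\|'$ is absolute and LP-representable and $\|\cdot\|$ is symmetric, finding either constant in (1) is a problem of the form

$$\mathrm{OPT}:=\max\{\|x\|:x\in K\},\qquad K=\{My:Ay\le b\}\subset\mathbb R^n_+,\tag{2}$$

with a symmetric norm as the objective. Throughout, $K$ is nonempty and bounded, the data are rational, and $A$ has $N\ge2$ rows.

Problem (2) also gives the worst-case recourse cost in two-stage robust optimization. There, affine policies guarantee the factor $O(\sqrt n)$ [3]. Ben-Tal, El Housni and Goyal [2] obtain a guarantee for each permutation-invariant uncertainty set. It is $O(\min\{k,n/k\})$ for the budget set, which corresponds to the largest-$k$ norm. For the $\ell_p$-ball it is $O(n^{(p-1)/p^2})$, the same order as the CVaR proximity. We ask whether these orders belong to the methods or to the problem.

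**Q.1.** For a given symmetric norm, what is the best exponent of $n$ with which (2) can be approximated in polynomial time?

**Q.2.(a).** Can the order $n^{(p-1)/p^2}$ be improved by a power of $n$ for the $\ell_p$-norm?

**Q.2.(b).** What is the best exponent for the CVaR norm itself?

Norm maximization over polytopes is NP-hard [5], and it has no constant-factor approximation unless P = NP [6]. See [18] for its parameterized complexity and [1] for general quadratic programs. Polynomial lower bounds are known for bodies given by an oracle [7], but they do not apply to an explicit LP. For robust problems with a nonnegative recourse matrix and packing uncertainty, the known bounds are polylogarithmic [10,11]. Polynomial improvements for the related $2\to q$ matrix norm were found recently in [15].

We answer the questions for every symmetric norm, assuming the randomized Exponential Time Hypothesis for the lower bound. The algorithm uses dual solutions of random LPs to locate the large coordinates of an unknown maximizer. Its progress is described by a function of one variable. The lower bound shows that every such function is realized by hard instances.

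Section 2 defines the exponent, and Sect. 3 states the two main theorems. Section 4 applies them to proximity and robust optimization. Section 5 evaluates the exponent for the norms of [13]. Proofs are collected in the Appendix.

## 2 CVaR Norms and the Exponent of a Symmetric Norm

### 2.1 Symmetric Norms and Their Profiles

Let $|x_{(1)}|\ge\dots\ge|x_{(n)}|$ be the ordered absolute entries of $x$, and write $x(G)=\sum_{j\in G}x_j$ for $G\subset[n]:=\{1,\dots,n\}$. We index the CVaR norm by the number of entries summed:

$$\langle\!\langle x\rangle\!\rangle_k:=|x_{(1)}|+\dots+|x_{(k)}|.$$

Let $\|\cdot\|$ be a symmetric norm, scaled so that the coordinate vectors have norm one. Let $\varphi(k)$ be the norm of a 0-1 vector with $k$ ones. Extend $\varphi$ linearly between integers, and put $w(k):=k/\varphi(k)$. The following facts are standard.

**Lemma 1** *Both $\varphi$ and $w$ are nondecreasing. A 0-1 vector with $k$ ones has dual norm $w(k)$, and*

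$$\max_k\frac{\langle\!\langle x\rangle\!\rangle_k}{w(k)}\le\|x\|\le(1+\log_2n)\max_k\varphi(k)|x_{(k)}|\le(1+\log_2n)\max_k\frac{\langle\!\langle x\rangle\!\rangle_k}{w(k)}.\tag{3}$$

Thus $w(k)$ is the tight upper bound of the ratio $\langle\!\langle x\rangle\!\rangle_k/\|x\|$.

**Definition 1** A *profile* is a nondecreasing 1-Lipschitz function $\psi$ on $[0,1]$ with $\psi(0)=0$. It is an *$r$-step profile* if its slope is 0 or 1 on each interval $[(l-1)/r,l/r]$. The profiles of a symmetric norm and of its dual are

$$f(a):=\log_n\varphi(n^a),\qquad f^*(a):=a-f(a)=\log_nw(n^a).$$

### 2.2 The Exponent

**Definition 2** For profiles $\psi$ and $f$, let

$$\psi^\sharp(a):=\max\Big\{\psi(a),\ \max_{a\le d\le1}\ \min_{0\le e\le a}\Big[\psi(d)-\psi(d-e)+\frac{a-e}{2}\Big]\Big\},\tag{4}$$

$$\gamma(f):=\max_{\psi}\Big\{f(\psi(1))-\max_{0\le a\le1}\big[\psi^\sharp(a)-f^*(a)\big]\Big\}.\tag{5}$$

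To interpret this, suppose that $K$ hides a 0-1 vector with $n^{\psi(1)}$ ones. The number $n^{\psi(d)}$ counts how many of them can be captured in a set of $n^d$ coordinates that we are able to find. Hiding the vector in this way forces visible points with $\langle\!\langle x\rangle\!\rangle_{n^a}$ of order $n^{\psi^\sharp(a)}$. Formula (5) compares the norm of the hidden vector with the norms of the visible points.

**Lemma 2** *The function $\psi^\sharp$ is a profile, the maximum in (5) is attained, and*

$$0\le\gamma(f)\le f(f^*(1)),\qquad|\gamma(f)-\gamma(\tilde f)|\le2\|f-\tilde f\|_\infty.$$

*Restricting (5) to the $2^r$ many $r$-step profiles lowers its value by at most $6/r$.*

## 3 The Best Approximation in Polynomial Time

### 3.1 Approximation by a List of LP Solutions

Let $h(g):=\max_{x\in K}g^\top x$, and let $\mathbf 1$ be the all-one vector. The basic step says that if sparse random objectives have small values, then the large coordinates of every point of $K$ can be partly located.

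**Proposition 1** *Let $n\ge10$, $T\subset[n]$, and $\Lambda:=2+20\log_2(nN)$. Let $\delta\in[n^{-2},1/2]$ be a power of two, and let $u\ge\max\{1,\delta|T|\}$. With failure probability at most $\exp(-nN)$, one can find in polynomial time*

- *a family $\Omega_0$ of 0-1 vectors, each with at most $\Lambda u$ ones, and*
- *$(nN)^{O(1)}$ pairs $(T',\theta)$ with $T'\subset T$, $0<\theta\le1$ and $|T'|\le8\Lambda/(\delta\theta^2)$,*

*such that the following holds with $H:=\max_{g\in\Omega_0}h(g)$. If $x\in K$ and $x_j\ge\eta>n^{-3}h(\mathbf 1)$ on a nonempty set $S\subset T$, then some pair satisfies*

$$\eta|S|\le8\Lambda H\theta\,|S\cap T'|.\tag{6}$$

The proof starts from the factorization of slacks due to Yannakakis [22]. As in the LP lower bounds of Chan et al. [8], it exploits the fact that a factor of bounded density carries little information. Applying the step recursively to the sets $T'$ gives the algorithm.

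**Theorem 1** *For each $\varepsilon>0$ there is a randomized polynomial-time algorithm which, given $K$ as in (2), returns a list $X\subset K$ with the following property. With probability at least $2/3$, simultaneously for all symmetric norms,*

$$\mathrm{OPT}\le C_\varepsilon\,n^{\gamma(f)+\varepsilon}(\log N)^3\max_{x\in X}\|x\|,$$

*where $f$ is the profile of the norm and $C_\varepsilon$ depends only on $\varepsilon$.*

The list does not depend on the norm, so tuning a norm parameter requires no further LPs. The running time has degree $O(1/\varepsilon)$ with a large constant, and we make no claim of practical efficiency.

### 3.2 Tightness of the Exponent

The *randomized Exponential Time Hypothesis* (rETH; cf. [16]) states that, for some $c_0>0$, no bounded-error algorithm solves 3-SAT with $v$ variables in time $O(2^{c_0v})$. We call $K$ *down-closed* if $0\le x'\le x\in K$ implies $x'\in K$.

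**Proposition 2** *Fix an $r$-step profile $\psi$ with $\psi(1)>0$ and an integer $t\ge3$. There is a randomized reduction which, given a 3-CNF formula with sufficiently many variables $v$, runs in time $2^{O(rv/t)}$, with an absolute constant in the exponent. It either refutes the formula or returns a down-closed polytope $K$ as in (2), of description size $n^{O_{r,t}(1)}$. The dimension $n$ depends only on $v,r,t$. With probability $1-o(1)$:*

*(a) if the formula is satisfiable, $K$ contains a 0-1 vector with at least $n^{\psi(1)}/2$ ones;*

*(b) if it is unsatisfiable, then for all $x\in K$ and $a\in\{0,1/r,\dots,1\}$,*

$$\langle\!\langle x\rangle\!\rangle_{n^a}\le C_{r,t}\,n^{\psi^\sharp(a)}\log^6n.$$

The polytope is a projection of a Sherali–Adams type relaxation [21] for a product of Reed–Solomon and Gabidulin codes [12]. Creating a gap from a threshold property of codes follows the ideas of [17,19]. Measuring the gap in a parameter much smaller than the input size is as in [9].

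An algorithm *approximates within* $\rho$ if it returns a number in $[\mathrm{OPT}/\rho,\mathrm{OPT}]$ with probability at least $2/3$. A family of symmetric norms, one in each dimension, is *efficiently computable* if the norms can be evaluated in polynomial time. Constant relative accuracy suffices everywhere below. We write $f_n$ for the profile in dimension $n$.

**Theorem 2** *Assume rETH. Fix an efficiently computable family of symmetric norms and $\varepsilon>0$. No randomized polynomial-time algorithm approximates (2) within $n^{\gamma(f_n)-\varepsilon}$ for all large $n$. More precisely, for every $c$ there is $C$ such that running time $O(\mathrm{size}^c)$ is insufficient even for down-closed polytopes of description size at most $n^C$.*

On these instances $\log N=O(\log n)$, so the exponents in Theorems 1 and 2 match.

## 4 Applications in Optimization

In this section, $\|\cdot\|$ belongs to an efficiently computable family of symmetric norms. We say that a problem *has threshold exponent* $\beta_n$ if two statements hold for each $\varepsilon>0$:

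- The factor $n^{\beta_n+\varepsilon}$, times a polylogarithm of the input size, is attainable in randomized polynomial time.
- Under rETH, the factor $n^{\beta_n-\varepsilon}$ is not.

### 4.1 Estimating the Proximity of Two Norms

**Corollary 1** *Let $\|\cdot\|'$ be an absolute norm whose unit ball is given as the projection of an LP. Estimating $L$, $U$ and $U/L$ in (1) has threshold exponent $\gamma(f_n)$, $\gamma(f_n^*)$ and $\gamma(f_n)+\gamma(f_n^*)$, respectively.*

### 4.2 Two-Stage Robust Optimization

Let $\mathcal U:=\{\xi\in\mathbb R^n_+:\|\xi\|^*\le1\}$, and consider

$$\min_{z\ge0}\ \Big\{c^\top z+\max_{\xi\in\mathcal U}Q(\xi-Pz)\Big\},\qquad Q(\zeta):=\min_y\{d^\top y:Dy\ge\zeta,\ Ey\ge0\}.\tag{7}$$

We assume that $c>0$, $P\ge0$, and $Q$ is finite and nonnegative everywhere. The matrices $D$ and $E$ may have entries of either sign.

**Corollary 2** *Problem (7) has threshold exponent $\gamma(f_n)$, where $n$ is the number of uncertain right-hand sides. The algorithm also returns a first-stage solution attaining its guarantee.*

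The model of [2] has $E=I$, and its guarantee [2, Theorem 3.5] is of order $\varphi(n/\varphi(n))=n^{f(f^*(1))}$. By Lemma 2, our exponent is never larger. The algorithm applies to that model under the assumptions above. The lower bound uses the additional certain constraints $Ey\ge0$.

## 5 Case Studies

Changing $\varphi$ by a bounded factor changes $n^{\gamma(f)}$ by a bounded factor. We ignore such changes in this section.

### 5.1 The $\ell_p$-Norm, the Deltoidal Norm and the Dual CVaR Norm

**Corollary 3** *If $f$ is superadditive, or if $f(a)\le a/2$ for all $a$, then $\gamma(f)=f(f^*(1))$.*

Indeed, take $\psi=f^*$. Choosing $e=a$ in the first case and $e=0$ in the second gives $\psi^\sharp=\psi$, so the upper bound in Lemma 2 is attained.

*Example 1* For the $\ell_p$-norm, $f(a)=a/p$ and $\gamma=(p-1)/p^2$. Estimating the proximity of an LP-representable absolute norm to the $\ell_p$-norm therefore has threshold exponent $2(p-1)/p^2$.

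*Example 2* The dual CVaR norm and the deltoidal norm $(1-\lambda)\|\cdot\|_1+\lambda\|\cdot\|_\infty$ have profiles of the form $(a-s)^+$. Hence $\gamma=0$.

### 5.2 The CVaR Norm and the Dual Deltoidal Norm

These norms have profiles $f(a)=\min\{a,s\}$. For $\langle\!\langle\cdot\rangle\!\rangle_k$ we have $s=\log_nk$, and $\mathcal U$ is the budget set $\{\xi\in[0,1]^n:\mathbf 1^\top\xi\le k\}$.

**Proposition 3** *For $f(a)=\min\{a,s\}$ with $0<s\le1$,*

$$\gamma(f)=\begin{cases}1-s,&\frac23\le s\le1,\\[1mm]\dfrac{1+(j-1)s}{2j+1},&\frac{j+1}{j^2+j+1}\le s\le\frac{j}{j^2-1},\quad j=2,3,\dots,\\[3mm]\dfrac{js}{j+1},&\frac{j+1}{j^2+2j}\le s\le\frac{j+1}{j^2+j+1},\quad j=2,3,\dots.\end{cases}$$

The exponent is strictly below $\min\{s,1-s\}$ for every $s\in(0,2/3)$, and its maximum is $1/3$.

**Table 1** Exponents for the largest-$k$ norm and the budget set

| $k$ | $n^{1/4}$ | $n^{1/3}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ |
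|---|---|---|---|---|---|
| Guarantee of [2] | 1/4 | 1/3 | 1/2 | 1/3 | 1/4 |
| Threshold exponent | 7/36 | 5/21 | 3/10 | 1/3 | 1/4 |

## 6 Concluding Remarks

Under rETH, the questions of the introduction have the following answers.

**Q.1** *What is the best exponent for a given symmetric norm?*

**A.** It is $\gamma(f)$ in (5). It depends only on the tight upper bounds of the CVaR norms on the unit ball, and one list of LP solutions attains it, up to $\varepsilon$, for all symmetric norms.

**Q.2.(a)** *Can the exponent for the $\ell_p$-norm be improved?*

**A.** No. The exponent of the CVaR proximity in [13] is also the computational threshold.

**Q.2.(b)** *What is the exponent for the CVaR norm?*

**A.** It is given by Proposition 3. The hardest budget is $k=n^{2/3}$.

Two restrictions remain. The algorithm uses the nonnegativity of $K$, so norms that are not absolute are not covered. The lower bound uses auxiliary variables, so it does not address polytopes described by inequalities in $\mathbb R^n$ alone.

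## Appendix: Proofs

### Proof of Lemma 1

Keep the $k$ largest absolute entries of $x$, set the others to zero, and average over permutations of the kept entries. This does not increase the norm, so $\|x\|\ge\varphi(k)\langle\!\langle x\rangle\!\rangle_k/k$. Equality holds for a 0-1 vector with $k$ ones. This proves the first inequality in (3) and the formula for the dual norm.

Absolute norms are monotone, so $\varphi$ and $w$ are nondecreasing on the integers. Linear interpolation of $\varphi$ preserves both properties. For the second inequality in (3), split the ordered entries into the ranges $[2^i,2^{i+1})$. The third follows from $k|x_{(k)}|\le\langle\!\langle x\rangle\!\rangle_k$. □

### Proof of Lemma 2

Let $m(a,d)$ be the inner minimum in (4), and let $a<a'$. For $d\ge a'$ we have

$$m(a,d)\le m(a',d)\le m(a,d)+(a'-a)/2.$$

The first inequality follows by replacing $e$ with $\min\{e,a\}$, and the second by keeping $e$. For $a\le d<a'$ we have $m(a,d)\le\psi(d)\le\psi(a')$. Since $\psi^\sharp(0)=0$, it follows that $\psi^\sharp$ is a profile.

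In the uniform norm, the objective of (5) is 3-Lipschitz in $\psi$ and 2-Lipschitz in $f$. The set of profiles is compact, so the maximum is attained. The step profile with values $\lfloor r\psi(l/r)\rfloor/r$ is within $2/r$ of $\psi$, which gives the last assertion.

The choice $\psi=0$ gives $\gamma\ge0$. Taking $a=0$ and $a=1$ bounds the objective by $f(\psi(1))-(\psi(1)-f^*(1))^+\le f(f^*(1))$. □

### Proof of Proposition 1

We may assume that $0^\top y\le1$ is one of the $N$ inequalities. Put $\zeta=(nN)^{-20}$ and $h_1=h(\mathbf 1)$.

*Sampling.* Let $g$ have independent Bernoulli($\delta$) entries on $T$ and zeros elsewhere. Draw a multiset $\Omega$ of $\zeta^{-3}$ independent copies. By Hoeffding's inequality, with failure probability at most $2^{n+1}(n+1)\exp(-2/\zeta)$, every event

$$\{g(T')\le i\},\qquad T'\subset T,\quad i=0,\dots,n,$$

has frequency in $\Omega$ within $\zeta$ of its probability. Assume this. In particular, the empirical first and second moments of $g$ are correct up to $\zeta$.

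Let $\Omega_0$ consist of the samples with at most $\Lambda u$ ones. Since $\mathbb E\,2^{g(T)}\le\exp(u)$, at most a fraction $2\zeta$ of $\Omega$ is omitted.

*Construction.* For each $g\in\Omega_0$, compute $\lambda(g)\ge0$ with $A^\top\lambda(g)=M^\top g$ and $b^\top\lambda(g)=H$. It exists by LP duality, with the trivial row absorbing $H-h(g)$. Consider the level sets

$$\Gamma=\{g\in\Omega_0:\lambda_i(g)>\tau\},\qquad i\in[N],\quad\tau\ge0.$$

At most $N|\Omega|$ of them are distinct and nonempty. Call $\Gamma$ *large* if $|\Gamma|\ge\sqrt\zeta\,|\Omega|$. Let $\Theta$ be the set of powers of two in $[n^{-4},1]$. For large $\Gamma$ and $\theta\in\Theta$, put

$$q_\Gamma(j)=1-\frac1{\delta|\Gamma|}\sum_{g\in\Gamma}g_j,\qquad T_{\Gamma,\theta}=\{j\in T:q_\Gamma(j)\ge\theta\}.$$

Output the pairs $(T_{\Gamma,\theta},\theta)$.

*Size of the sets.* For $T'=T_{\Gamma,\theta}$, the mean of $g(T')$ over $\Gamma$ is at most $(1-\theta)\delta|T'|$. By Markov's inequality, at least a fraction $\theta/2$ of $\Gamma$ has $g(T')\le(1-\theta/2)\delta|T'|$. The Chernoff bound gives

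$$2\zeta\le\theta\sqrt\zeta/2\le\exp(-\theta^2\delta|T'|/8)+\zeta.$$

Hence $|T'|\le8\Lambda/(\delta\theta^2)$.

*Proof of (6).* Write $x=My$ with $Ay\le b$. For $g\in\Omega_0$,

$$H-g^\top x=\sum_i\lambda_i(g)(b-Ay)_i.$$

Expand each $\lambda_i$ as a nonnegative combination of the indicators of its level sets. On all of $\Omega$ we obtain

$$H-g^\top x=\sum_{\Gamma\text{ large}}p_\Gamma\frac{|\Omega|}{|\Gamma|}\mathbf 1_\Gamma(g)+\Delta(g),\qquad p_\Gamma\ge0.\tag{8}$$

The displayed sum lies in $[0,H]$, so $\sum p_\Gamma\le H\le h_1$. Also $|\Delta|\le h_1$. For each $i$, the level sets that are not large are nested. Thus $\Delta$ is supported on a fraction at most $N\sqrt\zeta+2\zeta\le2n^{-10}$ of $\Omega$.

For $j\in T$, multiply (8) by $1-g_j/\delta$ and average over $\Omega$. The exact expectation of the left side is $(1-\delta)x_j$, and the sampling error is at most $3\zeta h_1/\delta$. Therefore

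$$x_j/2\le\sum_\Gamma p_\Gamma q_\Gamma(j)+3n^{-8}h_1.$$

Since $q_\Gamma(j)\le2n^{-4}+\sum_{\theta\in\Theta}2\theta\,\mathbf 1[j\in T_{\Gamma,\theta}]$, we get

$$x_j\le4\sum_{\Gamma,\theta}p_\Gamma\theta\,\mathbf 1[j\in T_{\Gamma,\theta}]+5n^{-4}h_1.$$

The last term is at most $\eta/2$. Summing over $S$ and using $|\Theta|\le\Lambda$ proves (6). □

### Proof of Theorem 1

Fix an integer $r\ge3/\varepsilon$. Constants in $\lesssim$ depend only on $r$. We may assume that $n$ is large, since maximizing each coordinate gives the factor $n$. Let $B$ be the least power of two with $B^r\ge n$, so that $B^r\le2^rn$. Put $w(k)=w(n)$ for $k>n$.

*The algorithm.* We build families $\mathcal T_d$ of sets of size at most $B^d$, starting from $\mathcal T_r=\{[n]\}$. For $d=r,\dots,1$ and each $T\in\mathcal T_d$, do the following.

1. Partition $T$ into at most $B$ sets of size at most $B^{d-1}$, and put them in $\mathcal T_{d-1}$. A set that is already this small is kept whole.
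2. For $a=0,\dots,d-1$, apply Proposition 1 with $\delta=B^{a-d}$ and $u=B^a$. Put each resulting set of size at most $B^{d-1}$ in $\mathcal T_{d-1}$.

The list $X$ contains a maximizer over $K$ for every objective in every $\Omega_0$, and for the indicator vector of every set in every $\mathcal T_d$. There are $(nN)^{O(r)}$ calls, and all succeed with probability at least $2/3$.

*Extracting a profile.* Fix a symmetric norm, and let $R$ be its maximum on $X$. By Lemma 1, $h(g)\le Rw(k)$ for each objective $g$ used that has at most $k$ ones. In particular, $h(\mathbf 1)\le Rn$.

Let $x$ be optimal. By (3), there are $S$ and $\eta$ with $x_j\ge\eta$ on $S$ and

$$\mathrm{OPT}\le(1+\log_2n)\,\eta\,\varphi(|S|).\tag{9}$$

If $\eta\le R/n$ we are done, since $\gamma\ge0$. Otherwise $\eta$ meets the condition of Proposition 1. Define

$$k_d=\max_{T\in\mathcal T_d}|S\cap T|.$$

Then $k_0=1$, $k_r=|S|$, and $k_{d-1}\le k_d\le Bk_{d-1}$. So $\psi(d/r)=r^{-1}\log_Bk_d$, interpolated linearly, is a profile. The indicator objectives give

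$$\eta k_d\le Rw(B^d).\tag{10}$$

Now let $a<d$ be integers, and take $T\in\mathcal T_d$ attaining $k_d$. Apply (6) to $S\cap T$, using $H\le\Lambda Rw(B^a)$. Some pair $(T',\theta)$ satisfies

$$\eta k_d\le8\Lambda^2Rw(B^a)\,\theta\,|S\cap T'|.$$

Let $e$ be the largest nonnegative integer with $B^e\le B^a\theta^2/(8\Lambda)$, or $e=0$ if there is none. Then $e\le a$ and $\theta^2\le8\Lambda B^{e+1-a}$. If $e\ge1$, then $|T'|\le B^{d-e}$, so $T'\in\mathcal T_{d-e}$. If $e=0$, we use $T'\subset T$. In both cases $|S\cap T'|\le k_{d-e}$. Hence

$$\eta\,\frac{k_d}{k_{d-e}}\,B^{(a-e)/2}\lesssim R\Lambda^{5/2}B^{1/2}w(B^a).\tag{11}$$

For $a=d$, inequality (11) holds with $e=a$ by (10).

Rounding $a$ and $d$ in (4) down to multiples of $1/r$ costs at most $2/r$. So (10) and (11) give

$$\eta\,n^{\psi^\sharp(a)-f^*(a)}\lesssim R(\Lambda B)^{5/2}\qquad(0\le a\le1).$$

Since $\varphi(|S|)\lesssim n^{f(\psi(1))}$, definition (5) yields $\eta\varphi(|S|)\lesssim R(\Lambda B)^{5/2}n^{\gamma(f)}$. Together with (9), this proves the theorem. □

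### A Sampling Lemma

The next lemma is used in Proposition 2. Its proof is an instance of Maurey's empirical method, which is applied to random Fourier samples in [20].

Let $\omega_1,\dots,\omega_n$ be independent random variables with finite ranges. Let $\mathcal F$ be a fixed family of at most $n^C$ tuples $F=(F_1,\dots,F_n)$, where $F_j$ is a function of $\omega_j$ with values in $\{-1,0,1\}$. For a distribution $\lambda$ on $\mathcal F$, define the functions

$$m_j=\mathbb E_\lambda F_j,\qquad s_j=\mathbb E_\lambda|F_j|.$$

Call $j$ *$\theta$-regular* for $\lambda$ if $\mathbb P\{m_j(\omega'_j)>\theta\}\le n^{-3}$, where $\omega'_j$ is a fresh copy of $\omega_j$.

**Lemma 3** *With probability $1-o(1)$ over $\omega$, the following holds for all $\lambda$, all $\theta\ge1/n$ and all sets $G$ of $\theta$-regular indices:*

$$\sum_{j\in G}m_j(\omega_j)\le8\theta|G|+O_C(\log^3n)\Big(\sum_{j\in G}s_j(\omega_j)\Big)^{1/2}.$$

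*Proof* Let $\tau\le\sigma$ be powers of two in $[1/n,1]$. Put $J=\lceil C_0\sigma\tau^{-2}\ln n\rceil$, with $C_0$ a large absolute constant. For a sequence of $J$ members of $\mathcal F$, let $\tilde m_j$ and $\tilde s_j$ be the averages of $F_j$ and $|F_j|$ along the sequence. Let $\mathcal E_j$ be the set of values of $\omega_j$ with $\tilde m_j\ge\tau/2$ and $\tilde s_j\le4\sigma$.

Call $j$ *rare* if $\mathbb P(\mathcal E_j)\le1/n$. The number $Y$ of rare $j$ with $\omega_j\in\mathcal E_j$ satisfies $\mathbb E\,2^Y<3$. By a union bound, with probability $1-o(1)$,

$$Y\le(C+1)J\log_2n\tag{12}$$

for all $\tau,\sigma$ and all sequences. Fix such an $\omega$.

Given $\lambda,\theta,G$ and $\tau\ge4\theta$, let $G'$ consist of the $j\in G$ with $m_j(\omega_j)\in[\tau,2\tau)$ and $s_j(\omega_j)\in[\sigma,2\sigma)$. Draw the sequence independently from $\lambda$. By Bernstein's inequality, each $j\in G'$ has $\omega_j\in\mathcal E_j$ with probability at least $1-2n^{-3}$.

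Next consider any value $\omega'_j$ with $m_j(\omega'_j)\le\theta\le\tau/4$. If $s_j(\omega'_j)\le8\sigma$, then $\tilde m_j(\omega'_j)\ge\tau/2$ has probability at most $n^{-3}$. Otherwise $\tilde s_j(\omega'_j)\le4\sigma$ has probability at most $n^{-3}$. By regularity, the expectation of $\mathbb P(\mathcal E_j)$ over the sequence is at most $2n^{-3}$. Thus $j$ is rare with probability at least $1-2n^{-2}$.

Consequently some sequence counts all of $G'$ in $Y$. By (12), $|G'|=O_C(\sigma\tau^{-2}\log^2n)$, and so

$$\sum_{j\in G'}m_j(\omega_j)\le2\tau|G'|\le O_C(\log n)\sqrt{\sigma|G'|}.$$

The $O(\log^2n)$ classes $G'$ cover all $j\in G$ with $m_j(\omega_j)\ge8\theta$. Summing over them completes the proof. □

### Proof of Proposition 2

Constants in $\lesssim$ depend only on $r$ and $t$.

**Step 1: Encoding.** Pad the formula to $v=t^3m$ variables, and let $\mathbb F$ be the field with $2^m$ elements. Identify assignments with polynomials

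$$Z(X_1,X_2,X_3)=\sum_{0\le i,i'<t}X_1^{2^i}X_2^{i'}Z_{ii'}(X_3),\qquad Z_{ii'}\in\mathbb F[X_3]_{<t}.$$

Each *block* $Z_{ii'}$ stores $tm$ Boolean variables. The map $\alpha\mapsto Z(\alpha,\cdot,\cdot)$ is $\mathbb F_2$-linear.

An *interpolation set* consists of $t^2$ pairs $(\alpha,\nu)\in\mathbb F^2$: there are $t$ distinct values of $\nu$, and for each of them $t$ values of $\alpha$ that are independent over $\mathbb F_2$. Arbitrary prescribed values of $Z(\alpha,\nu,\cdot)$ on an interpolation set determine exactly one $Z$. Indeed, the roots of a nonzero polynomial $\sum_{i<t}c_iX_1^{2^i}$ form a subspace of dimension less than $t$. We can therefore interpolate first in $X_1$ and then in $X_2$. The same holds with $X_3$ fixed.

Put

$$B=2^{\lfloor m/(6rt^3)\rfloor},\qquad n=B^r.$$

For large $m$ we have $n^{6t^3}\le|\mathbb F|\le n^{12t^3}$. Fix an $\mathbb F_2$-subspace $\mathbb A\subset\mathbb F$ of size $B$.

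**Step 2: The LP.** There are four kinds of queries about $Z$:

- a *character query* $\alpha\in\mathbb A$, answered by $Z(\alpha,\cdot,\cdot)$;
- a *node query* $\nu\in\mathbb F$, answered by $Z(\cdot,\nu,\cdot)$;
- a *probe* $y\in\mathbb F$, answered by $Z(\cdot,\cdot,y)$;
- a *block query*, answered by three specified blocks.

A tuple of answers is *valid* if it comes from a single $Z$ and each block answer satisfies all clauses whose variables it contains. Validity is checked by linear algebra and evaluation of clauses.

For each set of at most $2r+1$ queries, introduce a probability distribution on its valid tuples, and require consistency of marginals. These conditions define a polytope $\mathcal M$. Each query has at most $|\mathbb F|^{t^2}$ answers, so $\mathcal M$ can be constructed in time $|\mathbb F|^{O(rt^2)}=2^{O(rv/t)}$. This is also $n^{O_{r,t}(1)}$. If $\mathcal M$ is empty, the formula is refuted. All probabilities under $\mu\in\mathcal M$ below involve at most $2r+1$ queries.

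**Step 3: The projection.** Call $l\in[r]$ a *branching level* if $\psi$ has slope 1 on $[(l-1)/r,l/r]$, and a *test level* otherwise. Then $p_d:=r\psi(d/r)$ counts the branching levels $l\le d$.

Index the coordinates by $j\in[B]^r$. A *leaf* is a maximal set of coordinates agreeing at all branching levels. For a test level $l$, let $\nu_l(j)\in\mathbb F$ encode injectively the level $l$ and the entries of $j$ at the branching levels above $l$. These elements are the *nodes*. There are at most $rn$ of them.

Independently for each $j$ and each test level $l$, choose a uniformly random $\mathbb F_2$-linear functional $g_{jl}$ on $\mathbb A\times\mathbb F[X_3]_{<t}$. Let $\omega_j=(g_{jl})_l$. Say that $Z$ *passes* the test $(j,l)$ if

$$g_{jl}\big(\alpha,Z(\alpha,\nu_l(j),\cdot)\big)=0\quad\text{for all }\alpha\in\mathbb A.$$

This is decided by one node query. For fixed $Z$ it has probability $1/B$. By linearity in $\alpha$, its indicator equals

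$$\frac1B\sum_{\alpha\in\mathbb A}(-1)^{g_{jl}(\alpha,Z(\alpha,\nu_l(j),\cdot))}.\tag{13}$$

The summand for $\alpha$ is decided, for all $j$ at once, by one character query.

For a set $D$ of test levels, let $P_j^D(\mu)$ be the probability under $\mu$ of passing all tests $(j,l)$ with $l\in D$. Omit $D$ when it contains all test levels. These are linear functions of $\mu$. Define

$$K=\{x:\ 0\le x_j\le P_j(\mu)\text{ for all }j,\text{ for some }\mu\in\mathcal M\}.$$

A satisfying assignment gives a point of $\mathcal M$ with deterministic answers. The number of coordinates passing all their tests is binomial with mean $B^{p_r}=n^{\psi(1)}\ge B$. This proves (a).

**Step 4: Two properties of the random functionals.** Define a family $\mathcal F$ as follows. Choose disjoint sets $D_1,D_2$ of test levels. For each $l\in D_1$, choose a possible answer to a node query. For each $l\in D_2$, choose $\alpha_l\in\mathbb A$ and a possible answer to that character query. Let $F_j$ be the product of two kinds of factors, evaluated with these answers:

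- the indicators of passing $(j,l)$, for $l\in D_1$;
- the summands of (13) at $\alpha_l$, for $l\in D_2$.

Then $|\mathcal F|\le n^{O_{r,t}(1)}$. We assume the conclusion of Lemma 3 for this family.

If $D_1$ contains all test levels, the sum of $F_j$ over a leaf is binomial with mean one. By a union bound, with probability $1-o(1)$ all these sums are $\lesssim\log n$. We assume this too. Since all coordinates in a leaf use the same nodes, any distribution $\mu$ on the answers satisfies

$$\sum_{j\in\text{leaf}}P_j(\mu)\lesssim\log n.\tag{14}$$

**Step 5: Few exceptional nodes.** Suppose now that the formula is unsatisfiable, and fix $\mu\in\mathcal M$. For $\alpha\in\mathbb A$ and a node $\nu$, call $(\alpha,\nu,\xi)$ *heavy* if

$$\mu\{Z(\alpha,\nu,\cdot)=\xi\}\ge n^{-2t-6}.$$

There are at most $n^{2t+9}$ heavy triples. Let $\mathcal Z$ be the set of polynomials interpolated from heavy triples on an interpolation set. Then $|\mathcal Z|\le n^{(2t+9)t^2}$.

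Each $Z'\in\mathcal Z$ violates a clause. Every valid answer to a block query containing that clause differs from $Z'$ in some block. Two distinct blocks agree at fewer than $t$ points. Considering this block query jointly with a probe gives

$$\frac1{|\mathbb F|}\sum_{y\in\mathbb F}\mu\{Z(\cdot,\cdot,y)=Z'(\cdot,\cdot,y)\}\le\frac t{|\mathbb F|}.$$

Since $t|\mathcal Z|/|\mathbb F|\le1/n$, we can fix a probe $y$ whose answer lies in $\{Z'(\cdot,\cdot,y):Z'\in\mathcal Z\}$ with probability at most $1/n$. Discard those answers.

For a remaining answer $c$ and a node $\nu$, let

$$V_c(\nu)=\operatorname{span}_{\mathbb F_2}\{\alpha:\ \text{some heavy }(\alpha,\nu,\xi)\text{ has }\xi(y)=c(\alpha,\nu)\}.$$

Call $\nu$ *exceptional* if $\dim V_c(\nu)\ge t$. There are fewer than $t$ exceptional nodes. Otherwise interpolation would give $Z'\in\mathcal Z$ with $Z'(\cdot,\cdot,y)=c$.

Group the remaining answers by their set $\mathcal X$ of exceptional nodes. There are at most $n^{2t}$ groups. Discard those of probability less than $n^{-2t-1}$. The total discarded probability is at most $2/n$, so it contributes at most 2 to any sum $\sum_{j\in G}P_j(\mu)$.

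Let $\mu'$ be $\mu$ conditioned on one remaining group, with exceptional set $\mathcal X$. It suffices to show, for integers $0\le a\le r$ and $|G|\le B^a$, that

$$\sum_{j\in G}P_j(\mu')\lesssim n^{\psi^\sharp(a/r)}\log^6n.\tag{15}$$

**Step 6: Regularity.** Suppose that $\nu_l(j)\notin\mathcal X$ for all $l\in D$. Hold $\mu'$ fixed and regard $P_j^D(\mu')$ as a function of a fresh copy of $\omega_j$. We claim that

$$\mathbb P\{P_j^D(\mu')>\theta_D\}\le n^{-3},\qquad\theta_D:=(2^t/B)^{|D|}+1/n\lesssim B^{-|D|}.\tag{16}$$

Expand $P_j^D(\mu')$ using (13). It is the expectation of

$$\prod_{l\in D}(-1)^{g_{jl}(\alpha_l,\xi_l)},\qquad\xi_l=Z(\alpha_l,\nu_l(j),\cdot),$$

over independent uniform $\alpha_l$ and over the answers to the node queries and the probe. The terms with $\alpha_l\in V_c(\nu_l(j))$ for all $l$ contribute at most $(2^t/B)^{|D|}$.

The other terms form a combination of characters of $\omega_j$, indexed by $(\alpha_l,\xi_l)_{l\in D}$. Its coefficients are nonnegative and sum to at most one. By consistency, $\xi_l(y)=c(\alpha_l,\nu_l(j))$, so each character that occurs involves a triple that is not heavy. Its coefficient is therefore at most $n^{-2t-6}/n^{-2t-1}=n^{-5}$. By orthogonality, the combination has second moment at most $n^{-5}$. It exceeds $1/n$ with probability at most $n^{-3}$, which proves (16).

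**Step 7: Proof of (15).** Classify each coordinate $j$ by the exceptional node $\nu_l(j)$ of lowest level $l$, with one further class for coordinates having none. There are at most $t$ classes, so we may assume that $G$ lies in one. Put $d=l-1$, or $d=r$ for the further class. The coordinates in $G$ agree at all branching levels above $d$, and their nodes at levels at most $d$ are not exceptional.

[Case: $a>d$] The set $G$ meets at most $B^{p_d}\le B^{p_a}$ leaves. So (14) gives (15).

[Case: $a\le d$] The inner minimum in (4), at $a/r$ and $d/r$, is attained at a multiple of $1/r$. Hence there is an integer $e\in[0,a]$ with

$$p_d-p_{d-e}+(a-e)/2\le r\psi^\sharp(a/r).\tag{17}$$

Let $D_1$ be the test levels in $(d-e,d]$, and let $D_2$ be those at most $d-e$. Put $I=B^{p_d-p_{d-e}}$. Then $B^{|D_1|}=B^e/I$ and $|D_1|+|D_2|=d-p_d$.

Split $G$ into sets $G_1,\dots,G_I$ according to the entries at the branching levels in $(d-e,d]$. Within $G_i$, the nodes at the levels of $D_1$ are constant. Define a distribution on $\mathcal F$ by drawing independent uniform $\alpha_l$ for $l\in D_2$, and then drawing from $\mu'$ the answers to these character queries and to the node queries for $D_1$. For $j\in G_i$, we have the identities of functions

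$$m_j=P_j^{D_1\cup D_2}(\mu'),\qquad s_j=P_j^{D_1}(\mu').$$

To verify the first, add the node queries of $j$ for $D_2$, and use consistency and (13). Together with the probe, this takes at most $2r+1$ queries.

Apply Lemma 3 and (16) first with $D_2$ replaced by the empty set. At the realized $\omega$, this gives $s(G_i)\lesssim|G_i|B^{-|D_1|}+\log^3n\,\sqrt{s(G_i)}$, and therefore

$$s(G_i)\lesssim|G_i|B^{-|D_1|}+\log^6n.$$

Applying them again with $D_2$ gives

$$m(G_i)\lesssim|G_i|B^{p_d-d}+\log^6n\,\Big(1+\sqrt{|G_i|B^{-|D_1|}}\Big).$$

Since $P_j(\mu')\le m_j$, summation and the Cauchy–Schwarz inequality yield

$$\sum_{j\in G}P_j(\mu')\lesssim B^{a+p_d-d}+I\,B^{(a-e)/2}\log^6n.$$

The first term is at most $B^{p_a}$, and the second is bounded by (17). This proves (15), and hence (b). □

### Proof of Theorem 2

Suppose that such an algorithm runs in time $O(\mathrm{size}^c)$, with $c\ge1$. Necessarily $\gamma(f_n)\ge\varepsilon$ for large $n$. Fix $r\ge8/\varepsilon$ and $t\ge3$. Given a formula, let $n$ be the dimension in Proposition 2. Enumerate the $r$-step profiles, and choose the best one for $f_n$. By Lemma 2, its value in (5) is at least $\gamma(f_n)-6/r>0$. In particular, $\psi(1)>0$.

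Apply Proposition 2. In the satisfiable case, $\mathrm{OPT}\ge n^{f_n(\psi(1))}/2$. In the unsatisfiable case, use (3) and round $k$ up to a power of $n^{1/r}$. This gives

$$\mathrm{OPT}\lesssim n^{1/r}\log^7n\cdot\max_an^{\psi^\sharp(a)-f_n^*(a)}.$$

Both bounds can be computed up to a constant factor. Their ratio is at least $n^{\gamma(f_n)-7/r-o(1)}$, which exceeds $n^{\gamma(f_n)-\varepsilon}$ by a power of $n$. We can therefore decide the formula with bounded error in time $2^{O(crv/t)}$. For large $t$ this contradicts rETH. The instances have size $n^{O_{r,t}(1)}$. □

### Proof of Corollary 1

The number $1/L$ is the maximum of $\|\cdot\|$ on the nonnegative part of the unit ball of $\|\cdot\|'$. The number $U$ is the maximum of $\|\cdot\|^*$ on the nonnegative part of the polar ball. By LP duality, the polar has a description of polynomial size. Theorem 1 gives the three upper bounds.

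For the lower bounds, work in $\mathbb R^n\times\mathbb R^n$. Restricting the symmetric norm to one factor changes its profile by $o(1)$. Let $\mathcal B$ be the unit ball of $\max_k\langle\!\langle\cdot\rangle\!\rangle_k/w(k)$ on that factor. It has an LP description of polynomial size.

Take $K$ from the proof of Theorem 2, scaled so that $\mathrm{OPT}\le1$ in the unsatisfiable case and $\mathrm{OPT}\ge n^{\gamma(f)-\varepsilon/3}$ in the satisfiable case. If $\gamma(f)\le\varepsilon/3$, take $K=\{0\}$ instead. Give the first factor the unit ball $\mathcal B+\{x:|x|\in K\}$. This is LP-representable because $K$ is down-closed.

On the second factor, perform the same construction for $\|\cdot\|^*$ and the same formula, and then take the dual norm. Let $\|\cdot\|'$ be the maximum of the two norms.

In the unsatisfiable case, (3) shows that $1/L$ and $U$ are $O(\log n)$. In the satisfiable case, they are at least $n^{\gamma(f)-\varepsilon/3}$ and $n^{\gamma(f^*)-\varepsilon/3}$, respectively. These gaps prove the three lower bounds. □

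### Proof of Corollary 2

By duality, $Q(\zeta)=\max_{x\in K}x^\top\zeta$, where

$$K=\{x\ge0:D^\top x+E^\top\lambda=d\text{ for some }\lambda\ge0\}.$$

The assumptions imply that $K$ is bounded and contains 0. The objective of (7) is

$$\Phi(z)=c^\top z+\max_{x\in K}\big(\|x\|-x^\top Pz\big).$$

Conversely, the support function $h$ of a down-closed polytope as in (2) satisfies $h(\zeta)=\min\{h(g):g\ge\zeta\}$. By LP duality it has the form of $Q$. Taking $P=0$ gives the lower bound from Theorem 2.

For the upper bound, let $\rho$ be the guarantee of Theorem 1, with its failure probability reduced by repetition. Fix a guess $\tau>0$. Given $z$ in the simplex $\{z\ge0:c^\top z\le\tau\}$, apply the algorithm to $\{x\in K:x^\top Pz\le\tau\}$.

If it finds $x$ with $\|x\|>2\tau$, every $z'\ge0$ with $\Phi(z')\le\tau$ satisfies $x^\top Pz'>\tau\ge x^\top Pz$. This is a separating hyperplane. Otherwise, scaling points of $K$ towards 0 shows that

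$$\|x\|\le2\rho\max\{\tau,x^\top Pz\}\qquad(x\in K),$$

and so $\Phi(2\rho z)\le4\rho\tau$.

Suppose that $\tau$ is at least twice the optimum. Since $P\ge0$, the set $\{z\ge0:\Phi(z)\le\tau\}$ then contains a translate of the simplex scaled by $1/2$. The central-cut ellipsoid method [14] therefore reaches the second outcome in polynomial time.

Replacing $\|\cdot\|$ by $\|\cdot\|_\infty$ turns the problem into an LP and changes its optimum by a factor of at most $n$. So $O(\log n)$ guesses of $\tau$ suffice, and we obtain the factor $O(\rho)$. □

### Proof of Proposition 3

Here $f^*(a)=(a-s)^+$. Since $\psi^\sharp$ is a profile, (5) becomes

$$\gamma(f)=\max_\psi\big[\min\{\psi(1),s\}-\psi^\sharp(s)\big].\tag{18}$$

[Case: $s\ge2/3$] The profile $\psi(d)=(d-1+s)^+$ has $\psi(1)=s$ and $\psi(s)=2s-1\ge s/2$. Choosing $e=0$ gives $\psi^\sharp(s)=2s-1$. Thus $\gamma\ge1-s$, and Lemma 2 gives equality.

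[Case: $s<2/3$] For $0\le z<s/2$, define on $[0,\infty)$

$$\psi_z(d)=\min\{d,z\}+\min\{(d-s)^+,z\}+\sum_{j\ge2}\min\Big\{\frac{(d-js+z)^+}{2},\,z\Big\}.$$

It has slope 1 on $[0,z]$ and $[s,s+z]$, slope $1/2$ on $[js-z,js+z]$ for $j\ge2$, and slope 0 elsewhere. For $d\ge s+z$ it satisfies

$$\psi_z(d)=z+\max_{0\le\sigma\le2z}\big[\psi_z(d-s+\sigma)-\sigma/2\big].\tag{19}$$

Indeed, the slopes show that the maximum is attained at $\sigma=2s+z-d$ when $|d-2s|\le z$, and at $\sigma=0$ otherwise. Substitution gives (19).

For $s\le d\le s+z$ we have $\psi_z(d)-\psi_z(d-s)=z$. For larger $d$, use (19) with $e=s-\sigma$. Together with $\psi_z(s)=z$, this shows that $\psi_z^\sharp(s)=z$.

Conversely, suppose that $\psi^\sharp(s)=z<s/2$. Then $\psi(s)\le z$, so $\psi\le\psi_z$ on $[0,s+z]$. For larger $d$, definition (4) provides $\sigma\ge0$ with

$$\psi(d)\le z+\psi(d-s+\sigma)-\sigma/2.$$

Monotonicity forces $\sigma\le2z$. Induction in steps of length $s-2z$, using (19), gives $\psi\le\psi_z$ on $[0,1]$.

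The function $\psi_z(1)-z$ is nondecreasing in $z$, and $s-z$ is decreasing. Among $z<s/2$, the maximum in (18) is therefore $s-z$ at the solution of $\psi_z(1)=s$. There are two possibilities.

- If $|1-js|\le z$ for some $j\ge2$, the equation is $jz+(1-js+z)/2=s$. Hence $z=((j+2)s-1)/(2j+1)$.
- If $js+z\le1\le(j+1)s-z$ for some $j\ge2$, the equation is $(j+1)z=s$.

Substituting these values into their conditions gives the two families of intervals in the statement. They cover $(0,2/3)$, and there $z<s/2$. Finally, a profile with $\psi^\sharp(s)\ge s/2$ has value at most $s/2<s-z$ in (18). □
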